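\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stable co-existence in privacy-aware competitive diffusion beyond perfect privacy and complete graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who wishes to conceal which product she owns may recommend a rival product to her friends. For a mean-field model of this behavior, Zhao and Zhang obtained a locally stable co-existence equilibrium of two products when either privacy is perfect or the network is complete. We remove both restrictions. For two products with arbitrary rates, every privacy scheme with positive entries and every connected undirected network, the co-existence equilibrium is unique and locally exponentially stable whenever the diffusion is above its threshold. The same holds for any number of products if users apply randomized response, for which we also bound the rate of convergence, or if the privacy level satisfies $e^{\epsilon}\le\sqrt2$. Above the threshold and for $e^{\epsilon}\le1.001$, we prove convergence from every nonzero initial state, for any number of products, any rates and any strongly connected directed network. Finally, we show that the equilibrium can be unstable with three products on a complete graph, and with two products on a directed network.
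\end{abstract}

\section{Introduction}

Rival products often share a market for years. The basic model of word-of-mouth competition predicts otherwise: the product with the larger spreading strength drives out the other \cite{prakash}. Zhao and Zhang \cite{zz} proposed privacy as an explanation. If owners of one product sometimes advertise the other, neither product can disappear alone.

This explanation needs the shared state to be \emph{stable}. The stability theorems of \cite{zz} concern two products in two special settings. In the first, the network is an arbitrary connected undirected graph, but privacy is perfect, so that a recommendation says nothing about the product owned. In the second, the privacy scheme is general, but the network is complete. Imperfect privacy on an incomplete network is not covered. This paper settles that case and then considers markets with more products.

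\textbf{Model.} There are $m$ products. An owner of product $l$ advertises product $k$ with probability $r_{lk}>0$, and product $k$ has spreading strength $\sigma_k$. Let $\rho$ be the Perron eigenvalue of the matrix $(r_{lk}\sigma_k)$, and $\lambda$ that of the adjacency matrix. The privacy level $\epsilon$ is given by $e^\epsilon=\max_{k,l,l'} r_{lk}/r_{l'k}$. All results concern the mean-field equations in Section~\ref{sec:model}, with arbitrary positive infection and healing rates.

\textbf{Main results.} On a strongly connected network, a co-existence equilibrium exists exactly when $\rho\lambda>1$, and it is then unique. For $\rho\lambda>1$ we prove the following.
\begin{enumerate}
\item \textbf{For two products, the equilibrium is locally exponentially stable under every privacy scheme on every connected undirected network} (Theorem~\ref{thm:two}).
\item For any number of products on such a network, it is locally exponentially stable under randomized response at any privacy level, and under every scheme with $e^\epsilon\le\sqrt2$ (Theorem~\ref{thm:many}).
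\item If $e^\epsilon\le1.001$, it attracts every nonzero initial state, for any number of products on any strongly connected network (Theorem~\ref{thm:global}).
\item It can be unstable for three products on a complete graph, and for two products on a directed network (Theorem~\ref{thm:unstable}).
\end{enumerate}

\textbf{Further remarks on the results.} Result 1 contains both stability theorems of \cite{zz}, with the notion of stability used there. Result 4 shows that it extends neither to three products nor to directed networks. Results 1 and 2 are local, and we do not prove global convergence in their full generality. The range of $\epsilon$ in Result 3 is small, but it does not depend on the network, the rates or the number of products.

\textbf{Technical approach and challenge.} On an irregular network, the Jacobian involves two matrices that do not commute, one for the contacts and one for the saturation of each user. We diagonalize only the first, and use only the positivity of the second. Stability then follows if a family of scalar transfer functions stays in a common half-plane. For global convergence we compare the extreme values along a limiting orbit. The difficulty there is that the healing rates may span arbitrarily many time scales.

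Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:results} give the model and the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:sketch} outlines the arguments. Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Single-product diffusion.} We use the following result of Lajmanovich and Yorke \cite{ly}. Let $A$ be a nonnegative irreducible matrix with Perron eigenvalue $\lambda$, and let $\rho>0$. The $SIS$ equilibrium equations
\begin{equation}\label{eq:sis}
q_i=\rho(1-q_i)(Aq)_i,\qquad i=1,\dots,n,
\end{equation}
have a nonzero solution in $[0,1]^n$ if and only if $\rho\lambda>1$. That solution is unique and lies in $(0,1)^n$. For the network $SIRS$ model with one strain, local stability of the endemic state was recently proved by Gatti and Como \cite{gatti}.

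\textbf{Competitive diffusion.} Prakash \emph{et al.} \cite{prakash} proved the winner-takes-all result. Ye \emph{et al.} \cite{ye} analyzed two viruses on general networks using monotone systems. In these models each node transmits only the type it carries. Cross-advertising changes the sign pattern of the Jacobian on which that monotonicity rests.

\textbf{Privacy-aware diffusion.} The closest work is \cite{zz}. For two products, the model, the threshold and the reduction of the equilibrium equations to \eqref{eq:sis} all come from that paper. We do not rely on its stability arguments. Its proof for perfect schemes invokes the bound $\lambda_{\max}(M+M^T)\le2\lambda_{\max}(M)$ for nonnegative $M$, which fails for $M=\left[\begin{smallmatrix}0&1\\4&0\end{smallmatrix}\right]$. Our theorems confirm the conclusion of that proof.

\textbf{Mutation models.} Cross-advertising can be viewed as mutation at the moment of transmission. De Leenheer and Pilyugin \cite{dlp} proved global stability in a within-host model for small mutation rates. Meehan \emph{et al.} \cite{meehan} found co-existence under one-way mutation in a well-mixed population. Maitra \emph{et al.} \cite{maitra} proved global stability for two strains that mutate inside the host, in a well-mixed population and under a condition on the rates. Girardin \cite{girardin} showed that a competition--mutation system with three components can oscillate, which is a precedent for Theorem~\ref{thm:unstable}(a) in a different model. These papers do not treat contact networks. Randomized response \cite{warner} corresponds to Kingman's parent-independent mutation \cite{kingman}.

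\textbf{Methods.} Our half-plane test follows the passivity and negative-imaginary arguments of feedback theory \cite{lp}. The maximum-modulus step in Lemma~\ref{lem:modes} is familiar from Hethcote and Thieme \cite{ht}. The positivity of the resolvent in Lemma~\ref{lem:res}(i) is classical for completely monotone kernels \cite{gls}. We prove the forms that we need.

\section{System Model}\label{sec:model}

There are $n\ge2$ users and $m\ge2$ products. The network is a nonnegative matrix $A=(a_{ij})$, where $a_{ij}$ is the weight with which user $i$ hears user $j$. We always assume that the network is strongly connected, that is, $A$ is irreducible. The network is \emph{undirected} if $A=A^T$.

Product $k$ has infection rate $\beta_k>0$, healing rate $\delta_k>0$ and strength $\sigma_k=\beta_k/\delta_k$. We write $\tau_k=1/\delta_k$ and $\delta_{\min}=\min_k\delta_k$.

A \emph{privacy scheme} is an $m\times m$ matrix $R=(r_{lk})$ with positive entries and row sums at most $1$. With the remaining probability, the user advertises nothing. Its privacy level is
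\[
\epsilon=\ln\max_{k,l,l'}\frac{r_{lk}}{r_{l'k}}.
\]
The local differential privacy parameter in \cite{zz} also compares the probabilities of advertising nothing, so it is at least $\epsilon$. A scheme is \emph{perfect} if $\epsilon=0$. It is a \emph{randomized response} if there are $\gamma_1,\dots,\gamma_m>0$ with
\[
r_{lk}=\gamma_k\quad(l\ne k),\qquad r_{kk}\ge\gamma_k .
\]
This class includes the usual $m$-ary randomized response and all perfect schemes.

Let $p_{ik}$ be the probability that user $i$ owns product $k$, and let $s_i=1-\sum_kp_{ik}$. The state $P=(p_{ik})$ evolves by
\begin{equation}\label{eq:model}
\dot p_{ik}=-\delta_kp_{ik}+\beta_ks_i\sum_{j}a_{ij}\sum_{l}r_{lk}p_{jl}
\end{equation}
on the compact, forward invariant set where all $p_{ik}\ge0$ and all $s_i\ge0$. For $m=2$ this is the system of \cite{zz}. As there, an equilibrium is \emph{stable} if all eigenvalues of its Jacobian have negative real parts, which is local exponential stability. It is a \emph{co-existence equilibrium} if all its entries are positive.

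Let $\lambda$ and $\rho$ be the Perron eigenvalues of $A$ and of $G=R\diag(\sigma)$. Let $\mu$ be the positive vector with $\mu^TG=\rho\mu^T$ and $\sum_k\mu_k=1$. When $\rho\lambda>1$, let $q$ be the positive solution of \eqref{eq:sis} and put
\[
P^*=q\mu^T .
\]
Lemma~\ref{lem:basic} shows that $P^*$ is the only nonzero equilibrium. In particular, the market shares $\mu_k$ do not depend on the network.

\section{Main Results}\label{sec:results}

\subsection{Conditions for a Stable Co-Existence Equilibrium}

\begin{thm}[\textbf{General Two-Product Schemes on Arbitrary Undirected Topologies}]\label{thm:two}
Consider two products on a connected undirected network, with any rates and any privacy scheme. If
\[
\rho=\tfrac12\Big[\sigma_1r_{11}+\sigma_2r_{22}+\sqrt{(\sigma_1r_{11}-\sigma_2r_{22})^2+4\sigma_1\sigma_2r_{12}r_{21}}\Big]>\frac1\lambda,
\]
then $P^*$ is a stable co-existence equilibrium. The only other equilibrium is $0$, and it is not stable.
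\end{thm}

\begin{rem}
A perfect scheme has $\rho=\sigma_1\gamma_1+\sigma_2\gamma_2$, and a complete graph has $\lambda=n-1$. These two cases give Theorems 1 and 2 of \cite{zz}.
\end{rem}

For an undirected network with $\rho\lambda>1$, let $-\nu$ be the largest eigenvalue of the Jacobian at $q$ of the single-product system $\dot x_i=-x_i+\rho(1-x_i)(Ax)_i$. Lemma~\ref{lem:modes} shows that these eigenvalues are real and that $\nu\ge\min_iq_i/(1-q_i)>0$.

\begin{thm}[\textbf{Many Products on Arbitrary Undirected Topologies}]\label{thm:many}
Consider any number of products on a connected undirected network, with any rates such that $\rho\lambda>1$.
\begin{itemize}
\item[(a)] If the scheme is a randomized response, then $P^*$ is stable, and every eigenvalue $z$ of its Jacobian satisfies
\begin{equation}\label{eq:rate}
\Re z\le-\delta_{\min}\min\{e^{-\epsilon}/2,\ \nu\}.
\end{equation}
\item[(b)] For every scheme with $e^\epsilon\le\sqrt2$, the equilibrium $P^*$ is stable.
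\end{itemize}
\end{thm}

\begin{thm}[\textbf{Global Convergence under Nearly Perfect Privacy}]\label{thm:global}
Consider any number of products on a strongly connected, possibly directed network, with any rates such that $\rho\lambda>1$. If $e^\epsilon\le1.001$, then every solution with $P(0)\ne0$ converges to $P^*$.
\end{thm}

The constants $\sqrt2$ and $1.001$ are not claimed to be optimal.

\subsection{Conditions for No Stable Co-Existence Equilibrium}

If $\rho\lambda\le1$, all products die out from every initial state (Lemma~\ref{lem:basic}). Stability can also fail above the threshold.

\begin{thm}\label{thm:unstable}
In each of the following settings, there are rates and a privacy scheme with $\rho\lambda>1$ for which the Jacobian at $P^*$ has an eigenvalue with positive real part, so that no equilibrium is stable:
\begin{itemize}
\item[(a)] three products on any given connected regular undirected graph, such as a complete graph;
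\item[(b)] two products on a suitable strongly connected, unweighted directed graph.
\end{itemize}
\end{thm}

\section{Examples}\label{sec:examples}

\textbf{An incomplete network with imperfect privacy.} Take a star with four leaves, so that $\lambda=2$. Let $r_{11}=r_{22}=3/4$, $r_{12}=r_{21}=1/4$ and $\sigma=(6/5,2/3)$. Then $e^\epsilon=3$, $\rho=1$ and $\mu=(3/4,1/4)$. The vector $q$ equals $3/5$ at the center and $3/8$ at the leaves, so $\nu\ge3/5$. For any healing rates, Theorem~\ref{thm:many}(a) gives $\Re z\le-\delta_{\min}/6$.

\textbf{Accuracy of the rate.} Take two identical products with healing rate $\delta$ and $r_{11}=r_{22}\ge r_{12}=r_{21}$, on any connected undirected network with $\rho\lambda>1$. The linearization \eqref{eq:lin} below splits into the sum and the difference of the two products. The largest eigenvalue is $-\delta\nu$ for the sum and $-2\delta/(e^\epsilon+1)$ for the difference. So \eqref{eq:rate} is accurate within a factor of $4$ in this case.

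\section{Proof Sketches of Theorems \ref{thm:two}--\ref{thm:unstable}}\label{sec:sketch}

\subsection{Basic Proof Ideas}

\textbf{Normalized system.} Assume $\rho\lambda>1$ and define
\[
u_{ik}=\frac{p_{ik}}{q_i\mu_k},\qquad c_i=\frac{q_i}{1-q_i},\qquad W_{ij}=\frac{\rho(1-q_i)a_{ij}q_j}{q_i},\qquad T_{kl}=\frac{\mu_lr_{lk}\sigma_k}{\rho\mu_k}=\frac{\mu_lr_{lk}}{\sum_{l'}\mu_{l'}r_{l'k}}.
\]
Both $W$ and $T$ are stochastic matrices. The entry $T_{kl}>0$ is the equilibrium probability that an advertiser of $k$ owns $l$. Since $T_{kl}/\mu_l\in[e^{-\epsilon},e^\epsilon]$,
\begin{equation}\label{eq:chi}
|T_{kl}-\mu_l|\le\chi\mu_l,\qquad\text{where }\chi=e^\epsilon-1.
\end{equation}
Put $u_i=(u_{ik})_k$, $y_i=\mu\cdot u_i$ and $g_{ik}=(Tu_i)_k$. Dividing \eqref{eq:model} by $\delta_kq_i\mu_k$ gives
\begin{equation}\label{eq:norm}
\tau_k\dot u_{ik}=\xi_i\sum_jW_{ij}g_{jk}-u_{ik},\qquad \xi_i=\frac{s_i}{1-q_i}=1+c_i(1-y_i)\ge0 .
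\end{equation}
The equilibrium $P^*$ becomes $u\equiv1$. With $u$ now denoting the perturbation, the linearization is
\begin{equation}\label{eq:lin}
\tau_k\dot u_{ik}=\sum_jW_{ij}(Tu_j)_k-u_{ik}-c_i\,\mu\cdot u_i .
\end{equation}

\subsection{Ideas to Establish Theorems \ref{thm:two} and \ref{thm:many}}

On an undirected network, $W$ is self-adjoint and its eigenvalues $\omega$ lie in $[-1,1]$. Given an eigenvalue $z$ of \eqref{eq:lin}, we eliminate the products in each mode of $W$. What remains is a scalar relation $\eta=Z(\omega)y$ between the saturation term $\eta$ and the total adoption $y$. Saturation is a negative feedback, so some convex combination of the numbers $Z(\omega)$ must be a negative real number. For $\Re z\ge0$ we place all of them in a half-plane that contains no such number.

\subsection{Ideas to Establish Theorems \ref{thm:global} and \ref{thm:unstable}}

For Theorem~\ref{thm:global}, let $d$ be the length of the smallest interval containing $1$ and all values of $y_i$ and $g_{ik}$ along a limiting orbit. We prove $d\le132\chi d$, which forces $d=0$. A weighted convolution estimate makes the constant independent of the healing rates. For Theorem~\ref{thm:unstable}, we delay the negative feedback, using a chain of products in (a) and a long directed cycle in (b).

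\section{Conclusion}\label{sec:conclusion}

For two products on a connected undirected network, the condition $\rho\lambda>1$ alone decides whether a privacy scheme yields a locally stable co-existence equilibrium. With three products or directed links it does not. On undirected networks, randomized response restores local stability above the threshold for any number of products. Whether convergence is global under the hypotheses of Theorems~\ref{thm:two} and~\ref{thm:many} remains open.

\appendices

\section{Useful Lemmas}

\begin{lem}\label{lem:basic}
If $\rho\lambda\le1$, every solution of \eqref{eq:model} tends to $0$. If $\rho\lambda>1$, the equilibria are $0$ and $P^*$, and the limit set of every nonzero solution consists of strictly positive states. In particular, $0$ is then not stable.
\end{lem}

\begin{proof}
Let $P(0)\neq0$. We have $\dot s_i\ge\delta_{\min}(1-s_i)-\mathrm{const}\cdot s_i$, so $s_i(t)>0$ for $t>0$. A positive entry of $P$ stays positive. If user $j$ has an entry that is positive for all $t>0$ and $a_{ij}>0$, then all entries of user $i$ are positive for $t>0$. By strong connectivity, $P(t)$ is strictly positive for $t>0$.

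Choose positive vectors with $v^TA=\lambda v^T$ and $Gh=\rho h$. Put $S=\diag(s)$ and $V=\sum_{i,k}v_ih_k\tau_kp_{ik}$. Since $\dot P\diag(\tau)=SAPG-P$,
\[
\dot V=\rho v^TSAPh-v^TPh .
\]
If $\rho\lambda\le1$, this is negative at every strictly positive state, and LaSalle's principle gives $P\to0$. If $\rho\lambda>1$, then $\dot V\ge(\rho\lambda\min_is_i-1)v^TPh$, which is positive when $V>0$ is small. The limit set of a nonzero solution therefore avoids $0$. It is invariant, so it consists of strictly positive states by the first paragraph.

A nonzero equilibrium is strictly positive, has all $s_i>0$, and satisfies $P=SAPG$. The map $X\mapsto SAXG$ is nonnegative and irreducible, because $SA$ is irreducible and $G$ is positive. Its positive eigenvector is unique up to scale and equals $x\mu^T$, with $x$ a Perron vector of $SA$. Thus $P=x\mu^T$, $s_i=1-x_i$ and $x=\rho SAx$. By \eqref{eq:sis}, $x=q$. Conversely, $q\mu^T$ is an equilibrium.
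\end{proof}

For a fixed $z\in\mathbb C$, call $(\omega,u,\eta)\in[-1,1]\times\mathbb C^m\times\mathbb C$ a \emph{mode}, with \emph{output} $y=\mu\cdot u$, if
\begin{equation}\label{eq:mode}
(1+z\tau_k)u_k-\omega(Tu)_k=\eta,\qquad k=1,\dots,m.
\end{equation}

\begin{lem}\label{lem:modes}
Let the network be undirected and $\rho\lambda>1$. Then $\nu\ge\min_ic_i$. For each eigenvalue $z$ of \eqref{eq:lin} there are $n$ modes $(\omega_j,u^j,\eta_j)$ with outputs $y_j$, with the $u^j$ not all zero, such that:
\begin{itemize}
\item[(i)] if all $y_j$ vanish, so do all $\eta_j$; otherwise $\sum_j\eta_j\bar y_j$ is real and negative;
\item[(ii)] $\sum_j(1-\omega_j)|y_j|^2-\sum_j\eta_j\bar y_j\ge\nu\sum_j|y_j|^2$;
\item[(iii)] if $\Re z\ge0$, the $y_j$ do not all vanish.
\end{itemize}
\end{lem}

\begin{proof}
Give $\mathbb C^n$ the inner product with weights $q_i^2/(1-q_i)$. Since $W_{ij}q_i^2/(1-q_i)=\rho a_{ij}q_iq_j$, the stochastic matrix $W$ is self-adjoint, with eigenvalues $\omega_j\in[-1,1]$. The matrix $C=\diag(c)$ is self-adjoint and positive definite. The single-product Jacobian is similar, through $\diag(q)$, to $-(I-W+C)$. So $\nu$ is the least eigenvalue of $I-W+C$, and $\nu\ge\min_ic_i$.

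Write an eigenvector of \eqref{eq:lin} as an $n\times m$ matrix $U$, and put $Y=U\mu$. Expand the columns of $U$ and the vector $-CY$ in an orthonormal eigenbasis of $W$, with coefficients $u^j_k$ and $\eta_j$. These satisfy \eqref{eq:mode}, and the $y_j$ are the coefficients of $Y$. Hence $\sum_j\eta_j\bar y_j=-\langle CY,Y\rangle$, which gives (i) and (ii).

For (iii), suppose all $y_j$ vanish, so that all $\eta_j$ do. Take $u=u^j\ne0$ and an index $k$ maximizing $|u_k|$. Then $|u_k|\le|1+z\tau_k||u_k|\le|(Tu)_k|$. As $T$ is positive and stochastic, all entries of $u$ are equal. So $y_j=u_k\neq0$, a contradiction.
\end{proof}

The last lemma concerns bounded continuous functions on $\mathbb R$, with the supremum norm. For $s>0$ let $(K_sf)(t)=\int_0^\infty se^{-sx}f(t-x)\,dx$. These operators are positive, commute and preserve constants. The symbol (Laplace transform) of $K_s$ is $s/(s+z)$. Define an operator $K$ and its symbol $\varphi$ by
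\[
K=\sum_l\mu_lK_{\delta_l},\qquad\varphi(z)=\sum_l\frac{\mu_l\delta_l}{\delta_l+z}.
\]

\begin{lem}\label{lem:res}
Let $\kappa>0$ and $\varrho=\kappa/(1+\kappa)$.
\begin{itemize}
\item[(i)] $(I+\kappa K)^{-1}=I-\Gamma$, where $\Gamma$ is a positive convolution operator with $\Gamma1=\varrho$. With $\Psi=\kappa(I-\Gamma)$ we have $K\Psi=\Gamma$.
\item[(ii)] $\sum_l\mu_l\varphi(\delta_l)^{-1/2}\le4$.
\item[(iii)] Let $J,e_1,\dots,e_m$ be functions with $J\ge0$ and $|e_l|\le H$. Put $h=\sum_l\mu_lK_{\delta_l}(Je_l)$ and $\Lambda=\sup_{s>0}\varphi(s)^{1/2}\|K_sJ\|$. Then
\[
\|K_s\Psi h\|\le76H\Lambda\,\varphi(s)^{-1/2}\qquad\text{for all }s>0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) With $v_l=(\kappa\mu_l\delta_l)^{1/2}$, the Sherman--Morrison formula gives
\[
\frac{\kappa\varphi(z)}{1+\kappa\varphi(z)}=v^T\big(zI+\diag(\delta)+vv^T\big)^{-1}v .
\]
By the spectral theorem, this is a finite sum $\sum_j\varrho_j\alpha_j/(\alpha_j+z)$ with $\varrho_j>0$ and $0<\alpha_1<\alpha_2<\cdots$. Setting $z=0$ gives $\sum_j\varrho_j=\varrho$. Take $\Gamma=\sum_j\varrho_jK_{\alpha_j}$. The stated identities follow from those of the symbols. With $\psi_j=\kappa\varrho_j$ we also obtain
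\begin{equation}\label{eq:psi}
\Psi=\varrho I+\sum_j\psi_j(I-K_{\alpha_j}),\qquad\sum_j\frac{\psi_js}{\alpha_j+s}\le\frac{\kappa}{1+\kappa\varphi(s)}\le\frac1{\varphi(s)} .
\end{equation}

(ii) Positive numbers $x_1,\dots,x_N$ with partial sums $X_j$ satisfy
\begin{equation}\label{eq:sqrt}
\sum_jx_jX_j^{-1/2}\le2X_N^{1/2}.
\end{equation}
We have $\sum_{\delta_l\ge x}\mu_l\le2\varphi(x)$ for every $x>0$. Ordering the $\delta_l$ decreasingly and applying \eqref{eq:sqrt} gives the first of the bounds
\begin{equation}\label{eq:scales}
\sum_{\delta_l\ge x}\mu_l\varphi(\delta_l)^{-1/2}\le4\varphi(x)^{1/2},\qquad\sum_{\delta_l<x}\mu_l\delta_l\le2x\varphi(x).
\end{equation}
The second follows directly from the definition of $\varphi$. Letting $x\to0$ proves (ii).

(iii) By positivity, $\|K_x(Je_l)\|\le H\Lambda\varphi(x)^{-1/2}$ for every $x>0$. Comparing symbols gives
\begin{equation}\label{eq:swap}
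(I-K_\alpha)K_x=(x/\alpha)(I-K_x)K_\alpha .
\end{equation}
Fix $\alpha,s>0$ and let $x=\min(\alpha,s)$. Then $\|(I-K_\alpha)K_s\|\le2x/\alpha$. We use this bound when $\delta_l\ge x$, and \eqref{eq:swap} with $\delta_l$ in place of $x$ otherwise, to get
\[
\|(I-K_\alpha)K_sK_{\delta_l}(Je_l)\|\le\frac{2H\Lambda}{\alpha}\times
\begin{cases}x\,\varphi(\delta_l)^{-1/2},&\delta_l\ge x,\\ \delta_l\,\varphi(x)^{-1/2},&\delta_l<x.\end{cases}
\]
Summing with weights $\mu_l$ and using \eqref{eq:scales} yields
\begin{equation}\label{eq:twelve}
\|(I-K_\alpha)K_sh\|\le12H\Lambda\,(x/\alpha)\,\varphi(x)^{1/2}.
\end{equation}
We now sum over $\alpha=\alpha_j$. By \eqref{eq:psi}, $\sum_{\alpha_j>s}\psi_js/\alpha_j\le2/\varphi(s)$, and $\sum_{\alpha_j\le x}\psi_j\le2/\varphi(x)$ for every $x>0$. The latter bound and \eqref{eq:sqrt} give
\[
\sum_{\alpha_j\le s}\psi_j\varphi(\alpha_j)^{1/2}\le2\sqrt2\Big(\sum_{\alpha_j\le s}\psi_j\Big)^{1/2}\le4\varphi(s)^{-1/2}.
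\]
By \eqref{eq:twelve}, the terms $\psi_j(I-K_{\alpha_j})$ of $\Psi$ contribute at most $12(2+4)H\Lambda\varphi(s)^{-1/2}$. By (ii), the term $\varrho I$ contributes at most $\|h\|\le4H\Lambda$. Since $\varphi(s)\le1$, the claim follows.
\end{proof}

\section{Proving Theorem \ref{thm:two}}

By Lemma~\ref{lem:basic}, only the stability of $P^*$ remains. Suppose that \eqref{eq:lin} has an eigenvalue $z$ with $\Re z\ge0$. By conjugation we may assume $\Im z\ge0$. Put
\[
\theta=1-T_{12}-T_{21},\qquad\tau_a=\frac{T_{21}\tau_1+T_{12}\tau_2}{T_{12}+T_{21}},\qquad\tau_b=\tau_1+\tau_2-\tau_a,\qquad\tau_c=\mu_1\tau_2+\mu_2\tau_1 .
\]
Then $|\theta|<1$, the numbers $\tau_a,\tau_b,\tau_c$ are positive, and
\begin{equation}\label{eq:tau}
\tau_a\tau_b-\tau_1\tau_2=(\tau_a-\tau_1)(\tau_2-\tau_a)\ge0 .
\end{equation}
For $\omega\in[-1,1]$ let $L=1-\omega\ge0$ and $M=1-\omega\theta>0$. The matrix of \eqref{eq:mode} is
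\[
\begin{bmatrix}L+z\tau_1+\omega T_{12}&-\omega T_{12}\\-\omega T_{21}&L+z\tau_2+\omega T_{21}\end{bmatrix}.
\]
Since $\omega(T_{12}+T_{21})=M-L$, its determinant is $Q=LM+z(M\tau_a+L\tau_b)+z^2\tau_1\tau_2$, and its adjugate maps $\one$ to $(M+z\tau_2,\,M+z\tau_1)^T$. Every mode therefore satisfies $Qy=(M+z\tau_c)\eta$. As $\Re(M+z\tau_c)>0$, we can write
\[
\eta=Z(\omega)y,\qquad Z(\omega)=\frac{Q}{M+z\tau_c}.
\]
By Lemma~\ref{lem:modes}, $\sum_jZ(\omega_j)|y_j|^2$ is real and negative. We rule this out in two cases. Which case applies does not depend on $\omega$.

\textbf{Case i): $\tau_c\le\tau_b$.} We have
\[
Z(\omega)=L+\frac{z}{M+z\tau_c}\,\big[M\tau_a+L(\tau_b-\tau_c)+z\tau_1\tau_2\big].
\]
If $z$ is real, then $Z(\omega)\ge0$ for all $\omega$. If $\Im z>0$, both $z/(M+z\tau_c)=(\tau_c+M/z)^{-1}$ and the bracket have arguments in $(0,\pi/2)$. Then $\Im Z(\omega)>0$ for all $\omega$. Either way, the sum is not a negative real number.

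\textbf{Case ii): $\tau_c>\tau_b$.} By \eqref{eq:tau}, the number $b=M(\tau_a-\tau_1\tau_2/\tau_c)+L\tau_b$ is nonnegative. We have
\[
Z(\omega)=\frac{\tau_1\tau_2}{\tau_c}z+\frac{LM+bz}{M+z\tau_c}.
\]
The numerator and denominator of the last fraction lie in the closed first quadrant. So $\Re Z(\omega)\ge0$ for all $\omega$, which is again a contradiction. \hfill$\blacksquare$

\section{Proving Theorem \ref{thm:many}}

\subsection{Randomized Response}

Here $(Tu)_k=\theta_ku_k+(1-\theta_k)\,\mu\cdot u$, where $1-\theta_k=\gamma_k/\sum_l\mu_lr_{lk}\in[e^{-\epsilon},1]$. Suppose an eigenvalue $z$ violates \eqref{eq:rate}. We may assume $\Im z\ge0$. For $\omega\in[-1,1]$ put $M_k=1-\omega\theta_k\ge e^{-\epsilon}$ and $\ell_k=M_k+z\tau_k$. Since $\Re z>-\delta_{\min}e^{-\epsilon}/2$,
\begin{equation}\label{eq:Mk}
M_k+2\tau_k\Re z>0\qquad\text{and}\qquad\Re\ell_k>0 .
\end{equation}
Equation \eqref{eq:mode} reads
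\[
\ell_k(u_k-y)=\eta-(1-\omega+z\tau_k)y .
\]
Thus $y=\eta=0$ forces $u=0$, so the outputs $y_j$ in Lemma~\ref{lem:modes} do not all vanish. Multiplying by $\mu_k/\ell_k$ and summing over $k$ gives $\eta=Z(\omega)y$, where
\[
Z(\omega)=1-\omega+\frac{zS_1}{S_0},\qquad S_0=\sum_k\frac{\mu_k}{\ell_k},\qquad S_1=\sum_k\frac{\mu_k\tau_k}{\ell_k},
\]
and $\Re S_0>0$.

If $\Im z>0$, expanding $\Im(z\bar\ell_k\ell_l)$ gives
\[
\Im(zS_1\bar S_0)=\Im z\sum_{k,l}\frac{\mu_k\mu_l\tau_k}{|\ell_k\ell_l|^2}\Big[|z|^2\tau_k\tau_l+M_k(M_l+2\tau_l\Re z)\Big],
\]
which is positive by \eqref{eq:Mk}. So $\Im Z(\omega)>0$ for all $\omega$, contradicting Lemma~\ref{lem:modes}(i).

If $z$ is real, then $0<S_1/S_0\le1/\delta_{\min}$ and $z>-\delta_{\min}\nu$. So $Z(\omega)>1-\omega-\nu$ for all $\omega$, contradicting Lemma~\ref{lem:modes}(ii). \hfill$\blacksquare$

\subsection{Schemes with $e^\epsilon\le\sqrt2$}

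The hypothesis gives $\chi/(1-\chi)\le1/\sqrt2$. Suppose $z$ is an eigenvalue with $\Re z\ge0$ and $\Im z\ge0$. Define
\[
w_k=\frac1{1+z\tau_k},\qquad\hat w=\sum_k\mu_kw_k,\qquad a=\sum_k\mu_k|w_k|,\qquad b=\sum_k\mu_k|1-w_k|,\qquad o=\frac{1-\ii}2 .
\]
We first locate $\hat w$. The number $w_k(1-\bar w_k)=|w_k|^2\tau_k\bar z$ lies in the closed fourth quadrant. Hence
\[
\tfrac12-|w_k-o|^2=\Re w_k-|w_k|^2-\Im w_k\ge|w_k||1-w_k| .
\]
Averaging over $k$ gives
\[
\tfrac12-|\hat w-o|^2\ge\sum_k\mu_k|w_k||1-w_k|+\tfrac12\sum_{k,l}\mu_k\mu_l|w_k-w_l|^2\ge ab .
\]
The last step uses $|w_k-w_l|^2\ge(|w_k|-|w_l|)(|1-w_l|-|1-w_k|)$. Therefore
\begin{equation}\label{eq:disc}
|\hat w-o|\le(1-ab)/\sqrt2 .
\end{equation}

Now take any mode, and put $X=\eta+\omega y$ and $D=\sum_k\mu_k|u_k-X|$. Then $u_k=w_k(X+E_k)$, where
\[
E_k=\omega\sum_l(T_{kl}-\mu_l)(u_l-X).
\]
By \eqref{eq:chi}, $|E_k|\le\chi D$. Since $|w_k|\le1$, we get $D\le b|X|+\chi D$, and hence
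\[
|y-\hat wX|\le a\chi D\le ab|X|/\sqrt2 .
\]
Together with \eqref{eq:disc}, this gives $|y-oX|\le|X|/\sqrt2$. Squaring gives $|y|^2\le\Re[(1-\ii)X\bar y]$. Every mode therefore satisfies
\[
\Re[(1-\ii)\eta\bar y]\ge(1-\omega)|y|^2\ge0 .
\]
Summing over the modes contradicts Lemma~\ref{lem:modes}(i) and (iii). \hfill$\blacksquare$

\section{Proving Theorem \ref{thm:global}}

Here $\chi\le10^{-3}$. Take any point in the limit set of a nonzero solution. By Lemma~\ref{lem:basic} and compactness, it lies on a solution $u$ of \eqref{eq:norm} that is defined on all of $\mathbb R$, bounded, and bounded away from $0$. It suffices to prove $u\equiv1$.

Let $[a,b]$ be the smallest closed interval containing $1$ and all values $y_i(t)$ and $g_{ik}(t)$. Then $0<a\le1\le b$. Put
\[
d=b-a,\qquad H=\sup_{i,k,t}\frac{|g_{ik}(t)-y_i(t)|}{y_i(t)},\qquad B=\frac{Hb}{1-H}.
\]
By \eqref{eq:chi}, $H\le\chi$. Also $H\le B$.

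\subsection{Integral Equations at One User}

Fix a user $i$ and omit this index from $u_{ik}$, $g_{ik}$, $y_i$ and $\xi_i$. Let $F=\sum_jW_{ij}y_j\in[a,b]$ and $J=\xi F\ge0$. Write $\sum_jW_{ij}g_{jk}=F(1+e_k)$, so that $|e_k|\le H$. Because $u$ is bounded on $\mathbb R$, \eqref{eq:norm} gives
\[
u_k=K_{\delta_k}(J+Je_k),\qquad y=KJ+h,\qquad h=\sum_k\mu_kK_{\delta_k}(Je_k).
\]
From $|h|\le H\,KJ$ and $y\le b$ we obtain
\begin{equation}\label{eq:KJ}
KJ\le b/(1-H),\qquad H\,KJ\le B .
\end{equation}

Choose a level $L\in\{a,b\}$ and apply Lemma~\ref{lem:res} with $\kappa=c_iL$. Put
\[
L^*=L+\varrho(1-L)\in[a,b],\qquad f=\xi(F-L).
\]
Since $(1+\kappa)L^*=L+\kappa$, we have
\begin{equation}\label{eq:xiL}
\xi L=L^*-\kappa(y-L^*).
\end{equation}
Thus $J=\xi L+f$ satisfies $(I+\kappa K)(J-L^*)=f-\kappa h$. By Lemma~\ref{lem:res}(i),
\begin{equation}\label{eq:Jy}
J-L^*=(I-\Gamma)f-\Psi h,\qquad y-L^*=(I-\Gamma)(Kf+h).
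\end{equation}

\subsection{Proof that $B\le11\chi d$}

If $d\ge b/10$, this follows from $H\le\chi$. Assume $d<b/10$ and take $L=a$. Then $L^*\le1$ and $0\le f=J(1-a/F)\le Jd/b\le J/10$. By \eqref{eq:Jy} and Lemma~\ref{lem:res}(iii),
\[
0\le K_sJ\le1+\tfrac1{10}\|K_sJ\|+76H\Lambda\varphi(s)^{-1/2}.
\]
The number $\Lambda$ is finite because $J$ is bounded. Multiplying by $\varphi(s)^{1/2}\le1$ and taking suprema gives $\Lambda\le1+0.176\Lambda$. Hence $\Lambda\le5/4$.

Next, $u_k-L^*=K_{\delta_k}[(I-\Gamma)f-\Psi h+Je_k]$. By \eqref{eq:KJ}, $\|Kf\|\le d/(1-H)$. Parts (ii) and (iii) of Lemma~\ref{lem:res} now give
\[
\sum_k\mu_k|u_k-L^*|\le2\|Kf\|+4\cdot76H\Lambda+B\le2.01d+381B .
\]
Since $g_k-y=\sum_l(T_{kl}-\mu_l)(u_l-L^*)$, \eqref{eq:chi} yields $|g_k-y|\le\chi(2.01d+381B)$. This holds at every user and every time, and $y\ge a$. Therefore
\[
Ha\le2.01\chi d+0.381B .
\]
On the other hand, $Ha\ge0.9Hb\ge0.89B$. So $B\le5\chi d$ in this case.

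\subsection{Proof that $1-a\le66\chi d$ and $b-1\le66\chi d$}

Take $L=a$. The functions $f_k=f+Je_k=\xi(\sum_jW_{ij}g_{jk}-a)$ are nonnegative. Put
\[
f_0=\min_kf_k,\qquad h_0=\sum_k\mu_kK_{\delta_k}(f_k-f_0).
\]
Since $0\le f_k-f_0\le2HJ$, we have $0\le h_0\le2B$, and hence $|\Psi h_0|\le2\kappa B$. Also $Kf+h=Kf_0+h_0$, so \eqref{eq:Jy} gives
\begin{equation}\label{eq:key}
\kappa(y-L^*)=\Gamma f_0+\Psi h_0 .
\end{equation}
We claim that $y$ and all $g_k$ are at least $L^*-66\varrho\chi d$.

\textbf{Case i): $\kappa\ge1$.} By \eqref{eq:key}, $y\ge L^*-2B$. Hence $g_k\ge y-Hb\ge L^*-3B$. The claim follows from $\varrho\ge1/2$ and $B\le11\chi d$.

\textbf{Case ii): $\kappa<1$.} Here $\kappa\le2\varrho$. By \eqref{eq:key}, $0\le\Gamma f_0\le\kappa(d+2B)$. By \eqref{eq:xiL} and \eqref{eq:key},
\[
u_k=K_{\delta_k}(\xi a+f_k)\ge K_{\delta_k}(\xi a+f_0)\ge L^*+K_{\delta_k}(I-\Gamma)f_0-2\kappa B .
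\]
Let $v$ be $\mu$ or a row of $T$, so that $v\cdot u$ is $y$ or one of the $g_k$. By \eqref{eq:chi}, $\sum_kv_kK_{\delta_k}=(1-\chi)K+K'$, where $K'$ is positive and $K'1=\chi$. Moreover,
\[
K(I-\Gamma)f_0=\Gamma f_0/\kappa\ge0,\qquad K'(I-\Gamma)f_0\ge-\chi\|\Gamma f_0\| .
\]
It follows that
\[
v\cdot u\ge L^*-\kappa\big[\chi(d+2B)+2B\big]\ge L^*-47\varrho\chi d ,
\]
which proves the claim.

At each user, $y$ and all $g_k$ are therefore at least $a+\varrho(1-a-66\chi d)$. The constant $\varrho>0$ depends on the user but not on time, and there are finitely many users. If $1-a>66\chi d$, then $a<1$ and all these values stay a fixed distance above $a$. This contradicts the definition of $a$, so $1-a\le66\chi d$.

For $L=b$ we have $f_k\le0$, and we put $f_0=\max_kf_k$. Then $-2B\le h_0\le0$, identity \eqref{eq:key} still holds, and $-\kappa(d+2B)\le\Gamma f_0\le0$. The same two cases, with the inequalities reversed, bound $y$ and all $g_k$ above by $b-\varrho(b-1-66\chi d)$. Hence $b-1\le66\chi d$.

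Adding the two bounds gives $d\le132\chi d$, so $d=0$. Then $y_i\equiv g_{ik}\equiv\xi_i\equiv1$, and $u_{ik}=K_{\delta_k}1=1$. \hfill$\blacksquare$

\section{Proving Theorem \ref{thm:unstable}}

Any positive probability vector $\mu$, positive stochastic matrix $T$ and number $\rho>0$ arise from the model, with any prescribed healing rates. Indeed, take $r_{lk}=\gamma T_{kl}/\mu_l$ with $\gamma>0$ so small that the row sums are at most $1$, and take $\beta_k=\delta_k\rho\mu_k/\gamma$. The matrix of \eqref{eq:lin} depends continuously on $(\mu,T,c)$. We may thus find an eigenvalue with positive real part for parameters having some zero entries, and then perturb them to positive ones. The equilibrium $0$ is not stable by Lemma~\ref{lem:basic}.

\subsection{Three Products}

On a regular graph take $\rho=2/\lambda$, so that $q_i=1/2$ and $c_i=1$. On perturbations that are the same at all users, \eqref{eq:lin} has matrix $\diag(\delta)(T-I-\one\mu^T)$. Let $\delta=(28,1,1)$ and $\mu=(0,0,1)$, and choose
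\[
T=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad\text{so that}\qquad\diag(\delta)(T-I-\one\mu^T)=\begin{bmatrix}0&0&-28\\1&-1&-1\\0&1&-2\end{bmatrix}.
\]
The characteristic polynomial is $(z+1)^3+27$, which has the roots $(1\pm3\sqrt3\,\ii)/2$. Perturbing $\mu$ and $T$ proves (a).

\subsection{Two Products on a Directed Network}

First consider \eqref{eq:lin} on a directed cycle with nodes $0,\dots,N$, where $W_{j,j-1}=1$ and indices are taken modulo $N+1$. For $0<s<N$ let $t=s/N$ and $\theta=1-t$, and choose
\[
\mu=(0,1),\qquad T=\begin{bmatrix}1&0\\t&\theta\end{bmatrix},\qquad\tau=(1,7/4),\qquad c_0=N,\qquad c_1=\dots=c_N=0 .
\]
Write $u_j=(x_j,y_j)$, $a=1+z$ and $b=1+7z/4$. The eigenvalue equations are
\[
ax_j=x_{j-1}-c_jy_j,\qquad by_j=tx_{j-1}+\theta y_{j-1}-c_jy_j .
\]
For $ab\ne0$, the equations at $j=1,\dots,N$ give
\[
x_N=a^{-N}x_0,\qquad y_N=\Phi x_0+(\theta/b)^Ny_0,\qquad\Phi=\frac tb\sum_{j=0}^{N-1}a^{-j}(\theta/b)^{N-1-j}.
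\]
The equations at $j=0$ then form a homogeneous system in $(x_0,Ny_0)$ with determinant
\[
\Delta_N=(a-a^{-N})\Big(1+\frac{b-\theta(\theta/b)^N}{N}\Big)+ta^{-N}+\theta\Phi .
\]
Each zero of $\Delta_N$ is an eigenvalue. Put $z=\zeta/N$ and let $N\to\infty$ with $s$ fixed. Locally uniformly in $\zeta\in\mathbb C$, the function $\Delta_N$ converges to
\[
\Delta(\zeta,s)=1-e^{-\zeta}+se^{-\zeta}\int_0^1e^{-(3\zeta/4+s)x}\,dx .
\]
At $(\zeta,s)=(2\pi\ii,0)$ we have $\Delta=0$, $\partial_\zeta\Delta=1$ and
\[
\Re\partial_s\Delta=\int_0^1\cos(3\pi x/2)\,dx=-\frac2{3\pi}.
\]
By the implicit function theorem, $\Delta(\cdot,s)$ has a zero with positive real part for small $s>0$. Fix such an $s$. By Hurwitz's theorem, $\Delta_N$ has a zero with positive real part for large $N$. Fix such an $N$. Now perturb $\mu$ and $T$ to be positive, and all $c_j$ to be positive and rational, keeping an eigenvalue in the open right half-plane.

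It remains to realize these $c_j$ on an unweighted graph. Put $q_j=c_j/(1+c_j)$, and choose $\rho>0$ so that all the numbers $n_{j-1}=c_j/(\rho q_{j-1})$ are integers. Replace node $j$ by a class of $n_j$ users, each of whom hears exactly the users of class $j-1$. This directed graph is strongly connected. The vector equal to $q_j$ on class $j$ solves \eqref{eq:sis}, so $\rho\lambda>1$. On perturbations that are constant on classes, \eqref{eq:lin} is the cycle system above. Its eigenvalue with positive real part is therefore an eigenvalue of the Jacobian at $P^*$. \hfill$\blacksquare$

\end{document}
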